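\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,comma]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\lew}{\overset{w}{\leq}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\title{On stochastic comparisons of largest eigenvalues\\ in the Wishart scale model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $L_\nu^\lambda$ be the largest eigenvalue of an $n\times n$ complex Wishart
matrix with $\nu$ degrees of freedom whose inverse covariance matrix has
eigenvalues $\lambda_1,\ldots,\lambda_n$. We prove that, for all positive
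integers $n$ and $\nu$, $L_\nu^\lambda$ is smaller than $L_\nu^\theta$ in the
likelihood ratio order whenever $\lambda$ is weakly supermajorized by $\theta$.
Conversely, if the ordering holds for infinitely many $\nu$, then $\lambda$ is
weakly supermajorized by $\theta$. The same results follow for departure times
from an initially empty line of exponential servers with a saturated input. For
real Wishart matrices the direct implication fails when $\nu=1$. We show that it
does hold, for all $n$ and $\nu$, when the first covariance matrix is a multiple
of the identity, and that the condition is then also necessary.
\end{abstract}

\section{Introduction}

In the scale model one observes independent variables
$X_{\lambda_1},\ldots,X_{\lambda_n}$ with distribution functions
$F(\lambda_it)$, and asks how their maximum $X_{n:n}^\lambda$ responds when the
parameters become smaller or more unequal. Write $\lambda\lew\theta$ for weak
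supermajorization. Under conditions on the baseline $F$, \citet{KT} proved that
$\lambda\lew\theta$ orders the maxima in the reverse hazard rate order for
every $n$, and asked whether the likelihood ratio order holds too. They obtained
it for two components and for multiple-outlier models, when only one parameter
value changes and its new value is the smallest. Some restriction is
unavoidable: for gamma baselines the unrestricted statement is false already
for $n=3$ (Example \ref{ex:indep}).

The gamma scale model appears on the diagonal of a Wishart matrix. If the
covariance matrix is proportional to $\diag(1/\lambda_1,\ldots,1/\lambda_n)$,
the diagonal entries are independent gamma variables, and $X_{n:n}^\lambda$ is
what the largest eigenvalue $L_\nu^\lambda$ would be if the other entries were
deleted. The main result of this article is that, for complex data, keeping
those entries removes all the restrictions. For every $n$,
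\begin{equation}\label{eq:main}
\lambda\lew\theta\quad\Longleftrightarrow\quad
L_\nu^\lambda\leq_{lr}L_\nu^\theta\ \text{ for all degrees of freedom }
\nu=1,2,\ldots.
\end{equation}
The variable $L_\nu^\lambda$ is the largest root statistic for testing a
covariance matrix. In the complex case it is also distributed as the time needed
for $\nu$ customers to pass through $n$ exponential servers in series, with
rates $\lambda_1,\ldots,\lambda_n$.

Earlier likelihood ratio comparisons under majorization deal mainly with maxima
or sums of independent variables. For maxima, see \citet{DKR} and \citet{Zhao}
for two components, \citet{KX} and \citet{ZB} for comparisons with a homogeneous
sample, and \citet{Wang} for general $n$ under a different order on the
parameters. For sums of exponential variables, \citet{BEP} proved that
majorization of the rates implies the likelihood ratio order, and
\citet{Korwar} extended this to gamma shapes of at least one. The theorem of
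Boland, El-Neweihi and Proschan is the closest to ours: it gives the case
$\nu=1$ of the direct implication in (\ref{eq:main}). For several customers,
\citet{Lehtonen} and \citet{TW} compared balanced and unbalanced exponential
servers in the usual stochastic order. For Wishart eigenvalues, the use of
total positivity goes back to \citet{DH} and \citet{PO}. A recent
\citet{noncentral} proves the usual stochastic order in the noncentral model,
and observes that the likelihood ratio order of the whole spectrum fails there.
We know of no earlier likelihood ratio comparison of largest eigenvalues under
majorization for general $n$ and $\nu$.

The proof of the direct implication has two steps. A Wronskian identity
expresses the mixed derivative in $t$ and $\lambda_i$ of the log-density of
$L_\nu^\lambda$ through the densities in dimensions $n-1$, $n$ and $n+1$. A
correlation inequality for interlacing eigenvalues then compares these
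densities.

For real data the direct implication fails at $\nu=1$ (Example \ref{ex:real}).
By a different method we settle the comparison with a homogeneous model. For
real or complex data, and for each fixed $n$ and $\nu$,
\[
L_\nu^{(\gamma,\ldots,\gamma)}\leq_{lr}L_\nu^\lambda
\quad\Longleftrightarrow\quad
\gamma\geq\frac{\lambda_1+\cdots+\lambda_n}{n}.
\]
The comparison of two heterogeneous real models with $\nu\geq2$ is left open.

Section \ref{sec:def} fixes the notation and states the known results that we
use. Section \ref{sec:rh} derives necessary conditions from the reverse hazard
rate order, and Section \ref{sec:lr} proves the likelihood ratio orderings.

\section{Basic definitions}\label{sec:def}

Monotonicity is always meant in the weak sense. Parameter vectors have positive
entries, $\lambda_{(1)}\leq\cdots\leq\lambda_{(n)}$ are the ordered entries of
$\lambda$, $\bar\lambda$ is their mean, and $\one=(1,\ldots,1)$.

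\begin{definition}
We write $\lambda\lew\theta$, and call $\lambda$ \emph{weakly supermajorized} by
$\theta$, if $\sum_{i=1}^j\lambda_{(i)}\geq\sum_{i=1}^j\theta_{(i)}$ for
$j=1,\ldots,n$. \emph{Majorization} is the case of equality at $j=n$.
\end{definition}

\begin{definition}
Let $U$ and $V$ have positive continuous densities $f_U,f_V$ on $(0,\infty)$ and
distribution functions $F_U,F_V$. Then $U$ is smaller than $V$ in the
\begin{itemize}
\item[a)] \emph{reverse hazard rate order}, $U\leq_{rh}V$, if $F_V/F_U$ is
increasing;
\item[b)] \emph{likelihood ratio order}, $U\leq_{lr}V$, if $f_V/f_U$ is
increasing.
\end{itemize}
\end{definition}

The second order implies the first, which implies the usual stochastic order
$F_U\geq F_V$; see \citet{SS}.

\begin{definition}
Let $z_1,\ldots,z_n$ be independent vectors in $\mathbb R^\nu$ (the \emph{real
model}) or $\mathbb C^\nu$ (the \emph{complex model}), each with density
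proportional to $e^{-|z|^2}$. Let $Y$ be the $\nu\times n$ matrix with columns
$z_i/\sqrt{\lambda_i}$. We denote by $L_\nu^\lambda$ the common largest
eigenvalue of
\[
W=Y^*Y\qquad\text{and}\qquad YY^*=\sum_{i=1}^n\lambda_i^{-1}z_iz_i^*,
\]
and by $G_\lambda$ and $g_\lambda$ its distribution function and density.
\end{definition}

Put $\Lambda=\diag(\lambda)$. Then $W$ is a Wishart matrix with $\nu$ degrees of
freedom, singular if $\nu<n$. Its covariance matrix is $\Lambda^{-1}$ in the
complex model and $(2\Lambda)^{-1}$ in the real one. Any positive definite
covariance matrix reduces to this form by a rotation, which does not change the
spectrum of $W$. The entries $X_{\lambda_i}=W_{ii}$ follow the scale model with
a gamma baseline of shape $\alpha$, where $\alpha=\nu$ in the complex model and
$\alpha=\nu/2$ in the real one.

Since $L_\nu^\lambda=\|Y\|^2$, polar coordinates for the operator norm give
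\begin{equation}\label{eq:polar}
g_\lambda(t)=c\Big(\prod_{i=1}^n\lambda_i^\alpha\Big)t^{n\alpha-1}
\int\exp\Big(-t\sum_{i=1}^n\lambda_i|w_i|^2\Big)\sigma(dw),\qquad t>0.
\end{equation}
Here $\sigma$ is a probability measure on the matrices $w=(w_1,\ldots,w_n)$ of
norm one, invariant under permutations of the columns, and neither $c$ nor
$\sigma$ depends on $\lambda$ or $t$. In particular $g_\lambda(t)$ is positive,
smooth in $(\lambda,t)$ and symmetric in $\lambda$.

We shall use four known facts.

\begin{itemize}
\item[(F1)] Let $\eta$ be a smooth symmetric function on $(0,\infty)^n$ with
$\partial_1\eta\leq0$ and
$(\lambda_1-\lambda_2)(\partial_1\eta-\partial_2\eta)\geq0$ everywhere. Then
$\lambda\lew\theta$ implies $\eta(\lambda)\leq\eta(\theta)$
\citep[Theorems 3.A.4 and 3.A.8]{MOA}.

\item[(F2)] A sum of independent exponential variables increases in the
likelihood ratio order when the rates decrease componentwise
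\citep[Theorem 1.C.9]{SS}.

\item[(F3)] A nonnegative function $p$ on a product of intervals is called
MTP$_2$ if $p(x)p(y)\leq p(x\wedge y)p(x\vee y)$. Products of such functions are
MTP$_2$. Under an MTP$_2$ density, two square integrable increasing functions
have nonnegative covariance \citep[the FKG inequality; see][]{KR}.

\item[(F4)] In the complex model, let $a=(a_1>\cdots>a_\nu)$ and let $x^k$ be the
decreasingly ordered spectrum of
$\diag(a)+\sum_{i\leq k}\lambda_i^{-1}z_iz_i^*$. Then $x^0=a,x^1,\ldots,x^n$ is a
Markov chain whose $k$th step has density $K_{\lambda_k}$, where
\[
K_u(x,y)=u^\nu\,\frac{\Delta(y)}{\Delta(x)}\,
e^{-u\sum_j(y_j-x_j)}\,1\{x\prec y\}.
\]
Here $\Delta(x)=\prod_{i<j}(x_i-x_j)$, and $x\prec y$ means
$y_1\geq x_1\geq y_2\geq\cdots\geq y_\nu\geq x_\nu$. See
\citet[Section 2.2 and Theorem 3.1]{DW09}, who credit the kernel to Defosseux
and to Forrester and Rains.
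\end{itemize}

\section{Reverse hazard rate ordering results}\label{sec:rh}

We first determine what an ordering of largest eigenvalues forces on the
parameters. Both results of this section hold in the real and in the complex
model. A single value of $\nu$ yields the first and the last of the inequalities
that define $\lambda\lew\theta$.

\begin{theorem}\label{th:fixed}
If $L_\nu^\lambda\leq_{rh}L_\nu^\theta$ for some $\nu$, then
$\lambda_{(1)}\geq\theta_{(1)}$ and $\bar\lambda\geq\bar\theta$.
\end{theorem}

\begin{proof}
Let $\Gamma_b$ denote a gamma variable with shape $b$ and rate one. The largest
eigenvalue of $W$ lies between its largest diagonal entry and its trace. Hence
\[
P(\Gamma_\alpha>\lambda_{(1)}t)\leq P(L_\nu^\lambda>t)\leq P(L_\nu^\theta>t)
\leq P(\Gamma_{n\alpha}>\theta_{(1)}t),
\]
and $t\to\infty$ gives $\lambda_{(1)}\geq\theta_{(1)}$. Next,
$\int|w_i|^2\sigma(dw)$ is positive and does not depend on $i$. Expanding
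(\ref{eq:polar}) at $t=0$ and integrating, we find constants $c_1,c_2>0$ with
\[
G_\theta(t)/G_\lambda(t)=c_1\big(1+c_2(\bar\lambda-\bar\theta)t+O(t^2)\big).
\]
This ratio is increasing, so $\bar\lambda\geq\bar\theta$.
\end{proof}

The remaining inequalities appear as $\nu$ grows, because the largest eigenvalue
then behaves like the largest order statistic of the diagonal.

\begin{theorem}\label{th:nec}
If $L_\nu^\lambda\leq_{rh}L_\nu^\theta$ for infinitely many $\nu$, then
$\lambda\lew\theta$.
\end{theorem}

\begin{proof}
Write $W=D^{1/2}CD^{1/2}$, where $D=\diag(X_{\lambda_1},\ldots,X_{\lambda_n})$
and $C$ is the Gram matrix of the unit vectors $z_i/|z_i|$. The matrices $C$ and
$D$ are independent, and
$X_{n:n}^\lambda\leq L_\nu^\lambda\leq\|C\|X_{n:n}^\lambda$. Thus, for $u>0$ and
$c>1$,
\[
P(\|C\|\leq c)\prod_iP(\Gamma_\alpha\leq\alpha\lambda_iu/c)
\leq G_\lambda(\alpha u)\leq\prod_iP(\Gamma_\alpha\leq\alpha\lambda_iu).
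\]
Since $E|C_{ij}|^2=1/\nu$ for $i\neq j$, we have $P(\|C\|\leq c)\to1$ as
$\nu\to\infty$. By Cram\'er's theorem,
$-\alpha^{-1}\log P(\Gamma_\alpha\leq\alpha y)\to J(y)$, where
$J(y)=y-1-\log y$ for $y\leq1$ and $J(y)=0$ for $y\geq1$. Letting $\nu\to\infty$
and then $c\downarrow1$ gives
\[
-\alpha^{-1}\log G_\lambda(\alpha u)\longrightarrow\sum_iJ(\lambda_iu).
\]
The hypothesis therefore implies that
$\sum_iJ(\lambda_iu)-\sum_iJ(\theta_iu)$ is increasing in $u$. Differentiate,
use $yJ'(y)=-(1-y)_+$, and put $s=1/u$. The result is
$\sum_i(s-\lambda_i)_+\leq\sum_i(s-\theta_i)_+$ for all $s>0$. At
$s=\theta_{(j)}$ it yields
\[
js-\sum_{i\leq j}\lambda_{(i)}\leq\sum_i(s-\lambda_i)_+
\leq js-\sum_{i\leq j}\theta_{(i)}.\qedhere
\]
\end{proof}

\section{Likelihood ratio ordering results}\label{sec:lr}

We begin by recalling why largest order statistics need extra conditions.

\begin{example}\label{ex:indep}
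Take a gamma baseline of any shape $\alpha$, and let $\lambda=(1,3,3)$ and
$\theta=(1,2,4)$, so that $\theta$ majorizes $\lambda$. The densities of
$X_{3:3}^\lambda$ and $X_{3:3}^\theta$ are both asymptotic to
$t^{\alpha-1}e^{-t}/\Gamma(\alpha)$ as $t\to\infty$. An increasing ratio of
probability densities with limit one is identically one. However, the ratio of
the two distribution functions tends to $(8/9)^\alpha$ at zero. So
$X_{3:3}^\lambda\leq_{lr}X_{3:3}^\theta$ fails.
\end{example}

From here to Corollary \ref{cor:queue} we work in the complex model. In the
proofs $\nu$ is fixed, while the length of the parameter vector varies. For a
possibly empty vector $\kappa$, a subscript such as $u,v,\kappa$ denotes
$\kappa$ with the entries $u$ and $v$ added. We set $G_\emptyset(t)=1$ and
$g_\emptyset(t)=0$ for $t>0$. Define smooth functions, symmetric in their
parameters, by
\[
\phi_\emptyset(t)=\frac{t^{\nu-1}}{(\nu-1)!},\qquad
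\phi_{u,\kappa}(t)=u\int_0^te^{-u(t-s)}\phi_\kappa(s)\,ds.
\]
They satisfy
\begin{equation}\label{eq:remove}
(\partial_t+u)\phi_{u,\kappa}=u\phi_\kappa.
\end{equation}
Let $\Wr(f_1,\ldots,f_m)=\det[f_j^{(k-1)}]_{j,k=1}^m$ denote the Wronskian. With
$a$ and $x^n$ as in (F4), let $G_\lambda(t;a)$ and $g_\lambda(t;a)$ be the
distribution function and density of $x_1^n$.

Determinantal formulas of the following kind are known for queues in series
\citep[see][]{DW08}. We derive the form that we need.

\begin{lemma}\label{lem:wr}
For $t>0$,
\begin{equation}\label{eq:wr}
g_\lambda(t)=\Wr\big(\phi_\lambda^{(\nu)},\phi_\lambda^{(\nu-2)},
\phi_\lambda^{(\nu-3)},\ldots,\phi_\lambda\big)(t),
\end{equation}
which is read as $g_\lambda=\phi_\lambda'$ if $\nu=1$. Moreover,
$g_\lambda(t;a)\to g_\lambda(t)$ as $a\to0$, and
$g_{v,\kappa}(t)\to g_\kappa(t)$ as $v\to\infty$.
\end{lemma}

\begin{proof}
Let $t>a_1$, and put $q_k=t-a_k$, $q_0=0$ and $c_\nu=\prod_{j=0}^{\nu-1}j!$. We
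show by induction on the length of $\lambda$ that
\begin{equation}\label{eq:det}
G_\lambda(t;a)=\frac{c_\nu}{\Delta(a)}
\det\big[\phi_\lambda^{(\nu-j)}(q_k)\big]_{j,k=1}^\nu.
\end{equation}
For the empty vector both sides equal one, by Vandermonde's formula. By (F4),
$G_{u,\kappa}(t;a)=\int_{y_1<t}K_u(a,y)G_\kappa(t;y)\,dy$. The variable
$s_k=t-y_k$ ranges over $[q_{k-1},q_k]$, so the induction hypothesis gives
\[
G_{u,\kappa}(t;a)=\frac{c_\nu}{\Delta(a)}\,e^{-u\sum_kq_k}
\det\Big[u\int_{q_{k-1}}^{q_k}e^{us}\phi_\kappa^{(\nu-j)}(s)\,ds\Big].
\]
Column additions replace each lower limit by $0$. Since
$\phi_\kappa^{(i)}(0)=0$ for $i\leq\nu-2$, we have
$u\int_0^qe^{-u(q-s)}\phi_\kappa^{(i)}(s)\,ds=\phi_{u,\kappa}^{(i)}(q)$ for
$i\leq\nu-1$. This proves (\ref{eq:det}).

The right side of (\ref{eq:det}) is $c_\nu$ times the determinant of the divided
differences of $\phi_\lambda^{(\nu-j)}$ at $q_1,\ldots,q_k$. As $a\to0$ it
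converges, together with its derivative in $t$, to
$\Wr(\phi_\lambda^{(\nu-1)},\ldots,\phi_\lambda)(t)$. The left side converges to
$G_\lambda(t)$, and so $g_\lambda(t;a)\to g_\lambda(t)$. Now differentiate this
Wronskian row by row. For $j\geq2$ the derivative of row $j$ is row $j-1$, so
only the first row contributes, and (\ref{eq:wr}) follows.

Finally, for fixed $t>0$ and every $i\geq0$,
\[
\phi_{v,\kappa}^{(i)}(t)=\int_0^tve^{-vs}\phi_\kappa^{(i)}(t-s)\,ds
+O(v^ie^{-vt})\longrightarrow\phi_\kappa^{(i)}(t)\qquad(v\to\infty).
\]
With (\ref{eq:wr}), this gives the last assertion.
\end{proof}

The useful feature of (\ref{eq:wr}) is that the density, like the distribution
function, is a single Wronskian. It therefore satisfies the relation known in
integrable systems as the differential Fay identity \citep[see][]{AvM}.

\begin{lemma}\label{lem:fay}
For all $u,t>0$ and all $\kappa$,
\begin{equation}\label{eq:fay}
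\partial_u\partial_t\log g_{u,\kappa}(t)
=\frac{g_\kappa(t)\,g_{u,u,\kappa}(t)}{g_{u,\kappa}(t)^2}-1.
\end{equation}
\end{lemma}

\begin{proof}
Let $v\neq u$, and let $f$ be the list of functions in (\ref{eq:wr}) for
$\lambda=(u,v,\kappa)$, so that $\Wr(f)=g_{u,v,\kappa}$. For any list $h$ of
smooth functions, $\Wr(e^{-ut},h)=e^{-ut}\Wr((\partial_t+u)h)$. By
(\ref{eq:remove}), therefore,
\begin{gather*}
U:=\Wr(e^{-ut},f)=u^\nu e^{-ut}g_{v,\kappa},\qquad
V:=\Wr(e^{-vt},f)=v^\nu e^{-vt}g_{u,\kappa},\\
\Wr(e^{-ut},e^{-vt},f)=(u-v)(uv)^\nu e^{-(u+v)t}g_\kappa.
\end{gather*}
Jacobi's identity for Wronskians states that
$UV'-U'V=\Wr(f)\Wr(e^{-ut},e^{-vt},f)$. Dividing it by $UV$ gives
\[
u-v+\partial_t\log g_{u,\kappa}-\partial_t\log g_{v,\kappa}
=(u-v)\frac{g_\kappa\,g_{u,v,\kappa}}{g_{u,\kappa}\,g_{v,\kappa}}.
\]
Divide by $u-v$ and let $v\to u$.
\end{proof}

To use (\ref{eq:fay}) we must compare densities in different dimensions. This
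needs a lemma in one variable. If $S$ has a positive continuous density $p$ on
$(0,\infty)$ and a finite mean $\mu$, put
\[
b_S(v)=\int_0^v(\mu-s)p(s)\,ds=\int_v^\infty(s-\mu)p(s)\,ds>0,\qquad v>0.
\]
Up to a shift and normalization, this is the zero bias density of \citet{GR}.

\begin{lemma}\label{lem:zero}
If $S$ and $\tilde S$ are two such variables and $S\leq_{lr}\tilde S$, then
$b_S'/b_S\leq b_{\tilde S}'/b_{\tilde S}$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
We have $\mu\leq\tilde\mu$ and $b_S'(v)=(\mu-v)p(v)$. If
$\mu\leq v\leq\tilde\mu$, then $b_S'(v)\leq0\leq b_{\tilde S}'(v)$. If $v<\mu$,
then
\[
\frac{b_S(v)}{b_S'(v)}=\int_0^v\Big(1+\frac{v-s}{\mu-v}\Big)\frac{p(s)}{p(v)}\,ds,
\]
and both positive factors of the integrand decrease when $S$ is replaced by
$\tilde S$. If $v>\tilde\mu$, then
\[
-\frac{b_S(v)}{b_S'(v)}
=\int_v^\infty\Big(1+\frac{s-v}{v-\mu}\Big)\frac{p(s)}{p(v)}\,ds,
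\]
and both positive factors increase. In each case the inequality follows.
\end{proof}

The next theorem is the central step.

\begin{theorem}\label{th:ratio}
In the complex model, for all $t,v>0$ and all $\kappa$, the ratio
$g_{u,v,\kappa}(t)/g_{u,\kappa}(t)$ is increasing in $u$. Moreover,
\begin{equation}\label{eq:kot}
g_\kappa(t)\,g_{u,v,\kappa}(t)\leq g_{u,\kappa}(t)\,g_{v,\kappa}(t).
\end{equation}
\end{theorem}

\begin{proof}
Let $\lambda=(u,\kappa,v)$ have length $n\geq2$. Take the chain in (F4), fix
$t>a_1$, and put $T_k=\sum_j(x_j^k-x_j^{k-1})$. In the product of the transition
densities the Vandermonde factors telescope, so
\begin{equation}\label{eq:gt}
g_\lambda(t;a)=\frac{\prod_k\lambda_k^\nu}{\Delta(a)}
\int\prod_{i<j}(x_i^n-x_j^n)_+\;
\prod_{k=1}^ne^{-\lambda_kT_k}1\{x^{k-1}\prec x^k\}\,dx.
\end{equation}
Here $x_1^n=t$, and the integral is over the other $n\nu-1$ coordinates, each in
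$(-\infty,t)$. The integrand has bounded support. It is a product of functions
of one coordinate and of factors $1\{s\leq s'\}$ and $(s'-s)_+$ in two
coordinates, each of which is MTP$_2$. After normalization it is thus an MTP$_2$
density. Write $E_t$ and $\Cov_t$ for the corresponding expectation and
covariance. Differentiation of (\ref{eq:gt}) gives
\begin{equation}\label{eq:cov}
\partial_u\partial_v\log g_\lambda(t;a)=\Cov_t(T_1,T_n).
\end{equation}

The variable $T_1$ is an increasing function of the coordinates, but $T_n$ is
not monotone in general. We therefore integrate out the last level. Let
\[
h(v;x)=\int K_v\big(x,(t,y_2,\ldots,y_\nu)\big)\,dy_2\cdots dy_\nu.
\]
By the form of $K_v$,
\begin{equation}\label{eq:cond}
E_t[T_n\mid x^1,\ldots,x^{n-1}]=\frac{\nu}{v}-\partial_v\log h(v;x^{n-1}).
\end{equation}
Now $h(v;x)$ is the density at $t>x_1$ of the largest eigenvalue of
$\diag(x)+v^{-1}\zeta\zeta^*$, where $\zeta$ is distributed as $z_1$. That
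eigenvalue is at most $t$ exactly when
\[
S_x:=\sum_{j=1}^\nu\frac{|\zeta_j|^2}{t-x_j}\leq v.
\]
The summands are independent exponential variables with rates $q_j=t-x_j$.
Differentiating their joint density $\prod_jq_je^{-q_js_j}$ in $t$ multiplies it
by $\sum_j(q_j^{-1}-s_j)$. Consequently
\[
h(v;x)=\partial_tP(S_x\leq v)=E\big[(ES_x-S_x)1\{S_x\leq v\}\big]=b_{S_x}(v).
\]
This holds at every $t>x_1$, both ends being continuous in $t$. By (F2), $S_x$
increases in the likelihood ratio order as $x$ increases in $(-\infty,t)^\nu$.
Lemma \ref{lem:zero} now shows that (\ref{eq:cond}) is a decreasing function of
$x^{n-1}$. Since $T_1$ is an increasing function of $x^1$, (F3) gives
\[
\Cov_t(T_1,T_n)=\Cov_t\big(T_1,E_t[T_n\mid x^1,\ldots,x^{n-1}]\big)\leq0.
\]

Integrate (\ref{eq:cov}) over $[u,u']\times[v,v']$, and let $a\to0$ using Lemma
\ref{lem:wr}. For $u<u'$ and $v<v'$ we obtain, at every $t>0$,
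\[
g_{u,v,\kappa}\,g_{u',v',\kappa}\leq g_{u,v',\kappa}\,g_{u',v,\kappa}.
\]
By the same lemma, letting $v'\to\infty$ gives
$g_{u,v,\kappa}\,g_{u',\kappa}\leq g_{u,\kappa}\,g_{u',v,\kappa}$, which is the
first assertion. Letting $u'\to\infty$ as well gives (\ref{eq:kot}).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
In the complex model, for every $n$ and all $\lambda,\theta\in(0,\infty)^n$, the
following are equivalent:
\begin{itemize}
\item[a)] $\lambda\lew\theta$;
\item[b)] $L_\nu^\lambda\leq_{lr}L_\nu^\theta$ for every integer $\nu\geq1$;
\item[c)] $L_\nu^\lambda\leq_{rh}L_\nu^\theta$ for infinitely many $\nu$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly b) implies c), and c) implies a) by Theorem \ref{th:nec}. Assume a), fix
$\nu$ and $t>0$, and let $\eta(\lambda)=\partial_t\log g_\lambda(t)$. We check
the conditions of (F1).

By (\ref{eq:fay}) and by (\ref{eq:kot}) with $v=u$, we have
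$\partial_1\eta\leq0$. If $n\geq2$, consider a point $(u,v,\kappa)$. Applying
(\ref{eq:fay}) to each of its first two entries gives
\[
\partial_1\eta-\partial_2\eta
=\frac{g_{v,\kappa}\,g_{u,u,v,\kappa}-g_{u,\kappa}\,g_{v,u,v,\kappa}}
{g_{u,v,\kappa}^2}
=\frac{g_{u,\kappa}\,g_{v,\kappa}}{g_{u,v,\kappa}^2}\big(\rho(u)-\rho(v)\big),
\]
where, with $u$ and $v$ held fixed,
\[
\rho(w)=\frac{g_{w,u,v,\kappa}}{g_{w,\kappa}}
=\frac{g_{w,u,v,\kappa}}{g_{w,v,\kappa}}\cdot\frac{g_{w,v,\kappa}}{g_{w,\kappa}}.
\]
Both factors are positive and, by Theorem \ref{th:ratio}, increasing in $w$.
Hence $(u-v)(\partial_1\eta-\partial_2\eta)\geq0$. By (F1),
$\partial_t\log g_\lambda(t)\leq\partial_t\log g_\theta(t)$. As $t$ was
arbitrary, $g_\theta/g_\lambda$ is increasing.
\end{proof}

For $n=2$, Theorem \ref{th:fixed} shows that a single value of $\nu$ is enough
in c). For $\nu=1$, the variable $L_1^\lambda$ is a sum of independent
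exponential variables with rates $\lambda_i$, so the theorem of \citet{BEP} on
such sums is a particular case of Theorem \ref{th:main}.

As an application, consider $n$ single-server queues in series, with unlimited
waiting room and service in order of arrival. All service times are independent,
and those at station $i$ are exponential with rate $\lambda_i$. At time zero all
customers wait at the first station and the other stations are empty. Let
$D_\nu^\lambda$ be the time at which customer $\nu$ leaves the last station.

\begin{corollary}\label{cor:queue}
We have $D_\nu^\lambda\leq_{lr}D_\nu^\theta$ for every $\nu\geq1$ if and only if
$\lambda\lew\theta$.
\end{corollary}

\begin{proof}
If $S_{ij}$ is the service time of customer $j$ at station $i$, the departure
times satisfy $D(i,j)=\max\{D(i-1,j),D(i,j-1)\}+S_{ij}$. So $D_\nu^\lambda$ is
the largest sum of the $S_{ij}$ along an up-right path from $(1,1)$ to
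$(n,\nu)$. This maximum has the distribution of $L_\nu^\lambda$ in the complex
model; see \citet{BP}, or Theorem 1.1 of \citet{DW09} with $\pi=\lambda$ and
$\hat\pi=0$. Apply Theorem \ref{th:main}.
\end{proof}

The direct implication also covers initially empty lines fed by Poisson streams
of a common rate, since such a stream acts as one more server and adding a
common entry preserves $\lew$.

We turn to the real model, where Theorem \ref{th:main} does not hold as stated.

\begin{example}\label{ex:real}
In the real model with $\nu=1$ and $u>1$, the convolution of two gamma densities
of shape $1/2$ is
\[
g_{(1,u)}(t)=\sqrt u\,e^{-(1+u)t/2}I_0\Big(\frac{(u-1)t}{2}\Big)
=\frac{\sqrt u\,e^{-t}}{\sqrt{\pi(u-1)t}}
\Big(1+\frac{1}{4(u-1)t}+O(t^{-2})\Big)
\]
as $t\to\infty$, where $I_0$ is the modified Bessel function. Thus
$g_{(1,2)}/g_{(1,3)}$ approaches its limit from above and is not increasing,
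although $(1,3)\lew(1,2)$.
\end{example}

The comparison with a homogeneous model does carry over. It rests on the next
lemma, which says that all gaps between the singular values of a homogeneous
Gaussian matrix grow with the largest singular value. This is an analogue, for
dependent gaps, of the monotonicity theorem of \citet{Efron}. The proof uses the
standard device of driving two gradient diffusions with the same noise. A
related gap monotonicity for nonintersecting Brownian paths appears in
\citet{AH}.

\begin{lemma}\label{lem:gaps}
Let $m\geq1$, $d\geq0$ and $\gamma>0$. Let $P_\tau$ be the conditional law, given
$s_m=\tau$, for the density proportional to
\begin{equation}\label{eq:sv}
\prod_{i=1}^ms_i^de^{-\gamma s_i^2}\prod_{i<j}(s_j^2-s_i^2),
\qquad0<s_1<\cdots<s_m.
\end{equation}
If $0<\tau<\tau'$, there are random vectors $s\sim P_\tau$ and
$s'\sim P_{\tau'}$ such that, almost surely,
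$0\leq s_1'-s_1\leq\cdots\leq s_m'-s_m$.
\end{lemma}

\begin{proof}
We may assume $m\geq2$. Put $s_0=0$ and $e_i=s_i-s_{i-1}$. We need a coupling
with $e_i\leq e_i'$ for $i=1,\ldots,m$. For $\varepsilon>0$ let
\[
H(s)=\sum_{i=1}^m\Big(\gamma s_i^2-d\log s_i+\frac{\varepsilon}{e_i}\Big)
-\sum_{1\leq i<j\leq m}\big(\log(s_j-s_i)+\log(s_j+s_i)\big).
\]
Set $B_0=B_m=0$ and, for $1\leq i\leq m-1$,
\[
B_i=-\frac{\partial H}{\partial s_i}
=-2\gamma s_i+\frac d{s_i}
+\sum_{l\neq i}\Big(\frac1{s_i-s_l}+\frac1{s_i+s_l}\Big)
+\frac{\varepsilon}{e_i^2}-\frac{\varepsilon}{e_{i+1}^2}.
\]
Here and below $l$ ranges over $1,\ldots,m$. With $s_m=\tau$ fixed, consider the
diffusion
\[
ds_i=B_i\,dr+\sqrt2\,d\omega_i(r),\qquad1\leq i\leq m-1,
\]
in the simplex $0<s_1<\cdots<s_{m-1}<\tau$, where the $\omega_i$ are independent
Brownian motions.

\emph{Step 1: convergence to equilibrium.} Let $e_*=\min_ie_i$ and fix a point
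$s^\circ$ of the simplex. Each logarithmic term of $H$ has the form
$-c\log\ell$, with $c\geq0$ and $\ell$ affine and positive. It contributes at
least $-c$ to $\langle-\nabla H(s),s^\circ-s\rangle$. The term
$\varepsilon/e_i$ contributes $\varepsilon(e_i^\circ-e_i)/e_i^2$. Hence
$|\nabla H|\geq c_1e_*^{-2}-c_2$ with $c_1>0$, whereas the second derivatives of
$H$ are $O(e_*^{-3})$. So the generator applied to $H$, which is
$\tr\nabla^2H-|\nabla H|^2$, is bounded above. As $H$ is bounded below and tends
to infinity at the boundary, It\^o's formula shows that the diffusion never
reaches the boundary. Being a nonexploding gradient diffusion, it is reversible
for the probability measure $P_\tau^\varepsilon$ with density proportional to
$e^{-H}$. Since $\nabla^2H\geq2\gamma I$, two solutions with the same noise
approach each other exponentially fast. The law of the diffusion therefore
converges to $P_\tau^\varepsilon$ from every starting point.

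\emph{Step 2: the drift of each gap increases with the other gaps.} Regard the
$B_i$ as functions of $e\in(0,\infty)^m$, and fix $k$. Increasing $e_k$
translates $s_k,\ldots,s_m$. Omit for the moment the terms in $\varepsilon$. For
$1\leq i<k$,
\[
\frac{\partial B_i}{\partial e_k}
=\sum_{l\geq k}\Big(\frac1{(s_l-s_i)^2}-\frac1{(s_l+s_i)^2}\Big),
\]
which is nonnegative and increasing in $i$. For $k\leq i\leq m-1$,
\[
-\frac{\partial B_i}{\partial e_k}=2\gamma+\frac d{s_i^2}
+\sum_{l<k}\Big(\frac1{(s_i-s_l)^2}+\frac1{(s_i+s_l)^2}\Big)
+\sum_{l\geq k,\,l\neq i}\frac2{(s_i+s_l)^2}.
\]
This is nonnegative and decreasing in $i$: the expressions for $i$ and $i+1$
share the term $2/(s_i+s_{i+1})^2$, and the other terms compare one by one. Thus
\[
0=\frac{\partial B_0}{\partial e_k}\leq\cdots\leq
\frac{\partial B_{k-1}}{\partial e_k},\qquad
\frac{\partial B_k}{\partial e_k}\leq\cdots\leq
\frac{\partial B_m}{\partial e_k}=0.
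\]
The terms in $\varepsilon$ only increase $\partial B_{k-1}/\partial e_k$ (if
$k>1$) and decrease $\partial B_k/\partial e_k$ (if $k<m$), so both chains
remain valid. The drift of $e_i$ is $B_i-B_{i-1}$, and we have shown that
\begin{equation}\label{eq:coop}
\partial(B_i-B_{i-1})/\partial e_k\geq0\qquad(i\neq k).
\end{equation}

\emph{Step 3: coupling.} Run the diffusions for $\tau$ and $\tau'$ with the same
Brownian motions, starting from $e_i=\tau/m$ and $e_i'=\tau'/m$. The noise
cancels in $\delta=e'-e$, which satisfies $d\delta/dr=A(r)\delta$. Here $A(r)$
is the Jacobian matrix of the gap drifts averaged over the segment from $e(r)$
to $e'(r)$. It is continuous in $r$, and by (\ref{eq:coop}) its off-diagonal
entries are nonnegative. Such a linear system preserves the nonnegative orthant,
so $e(r)\leq e'(r)$ for all $r$. The joint laws live on a fixed compact set and
the order is closed. A subsequential limit as $r\to\infty$ is therefore an
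ordered coupling of $P_\tau^\varepsilon$ and $P_{\tau'}^\varepsilon$. As
$\varepsilon\to0$ these laws converge to $P_\tau$ and $P_{\tau'}$, by dominated
convergence, and a second subsequential limit gives the result.
\end{proof}

\begin{theorem}\label{th:hom}
In the real or the complex model, for any fixed $n,\nu\geq1$,
$\lambda\in(0,\infty)^n$ and $\gamma>0$,
\[
\gamma\geq\bar\lambda
\iff L_\nu^{\gamma\one}\leq_{lr}L_\nu^\lambda
\iff L_\nu^{\gamma\one}\leq_{rh}L_\nu^\lambda.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{th:fixed}, it is enough to show that $\gamma\geq\bar\lambda$
implies the likelihood ratio order. This condition is the same as
$\gamma\one\lew\lambda$, so the complex case follows from Theorem
\ref{th:main}.

In the real model, the density of $Y$ under $\lambda$ relative to its density
under $\gamma\one$ is proportional to $\exp\tr((\gamma I-\Lambda)W)$. Under
$\gamma\one$ the law of $W$ is orthogonally invariant. Let
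$x_1\leq\cdots\leq x_n$ be the eigenvalues of $W$. Then, for a constant $c>0$,
\begin{equation}\label{eq:ratio}
\frac{g_\lambda(t)}{g_{\gamma\one}(t)}=c\,E_{\gamma\one}[\Psi(x)\mid x_n=t],
\quad
\Psi(x)=\int e^{\tr((\gamma I-\Lambda)O\diag(x)O^{T})}\,dO,
\end{equation}
where $dO$ is Haar measure on the orthogonal group. The function $\Psi$ is
symmetric and convex on $\mathbb R^n$, so
$\partial_1\Psi(x)\leq\cdots\leq\partial_n\Psi(x)$ at every ordered $x$. Also
$\sum_i\partial_i\Psi=n(\gamma-\bar\lambda)\Psi\geq0$. Suppose that
$0\leq x_1'-x_1\leq\cdots\leq x_n'-x_n$. Convexity and Chebyshev's sum
inequality give
\begin{equation}\label{eq:psi}
\Psi(x')-\Psi(x)\geq\sum_i(x_i'-x_i)\,\partial_i\Psi(x)
\geq\frac1n\sum_i(x_i'-x_i)\sum_j\partial_j\Psi(x)\geq0.
\end{equation}

Under $\gamma\one$ we have $x=(0,\ldots,0,s_1^2,\ldots,s_m^2)$, where
$m=\min(n,\nu)$ and the singular values $s_i$ of $Y$ have density
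(\ref{eq:sv}) with $d=|n-\nu|$ \citep[Section 3.2]{Muirhead}. For $t<t'$, take
the coupling of Lemma \ref{lem:gaps} with $\tau=\sqrt t$ and $\tau'=\sqrt{t'}$.
The differences $(s_i')^2-s_i^2=(s_i'-s_i)(s_i'+s_i)$ are nonnegative and
increasing in $i$. By (\ref{eq:psi}), $\Psi(x)\leq\Psi(x')$ almost surely.
Hence the ratio in (\ref{eq:ratio}) is increasing in $t$.
\end{proof}

The case $\nu=1$ of Theorem \ref{th:hom} is a comparison of gamma convolutions
found in \citet{Yu}. The arithmetic mean is also the homogeneous rate used by
\citet{KX} and \citet{ZB} for maxima of independent variables. In terms of
covariance matrices, the theorem says that the largest eigenvalue under $\Sigma$
dominates that under $\sigma^2I$ in the likelihood ratio order exactly when
$\sigma^2\leq n/\tr\Sigma^{-1}$. Whether $\lambda\lew\theta$ implies
$L_\nu^\lambda\leq_{lr}L_\nu^\theta$ in the real model for all $\nu\geq2$ is not
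decided by our arguments.

\begin{thebibliography}{99}\small

\bibitem[Adler and van Moerbeke(1992)]{AvM}
Adler, M. and van Moerbeke, P. (1992). A matrix integral solution to
two-dimensional $W_p$-gravity. \emph{Comm. Math. Phys.} 147, 25--56.

\bibitem[Aggarwal and Huang(2023)]{AH}
Aggarwal, A. and Huang, J. (2023). Strong characterization for the Airy line
ensemble. arXiv:2308.11908.

\bibitem[Boland et al.(1994)]{BEP}
Boland, P. J., El-Neweihi, E. and Proschan, F. (1994). Schur properties of
convolutions of exponential and geometric random variables.
\emph{J. Multivariate Anal.} 48, 157--167.

\bibitem[Borodin and P\'ech\'e(2008)]{BP}
Borodin, A. and P\'ech\'e, S. (2008). Airy kernel with two sets of parameters in
directed percolation and random matrix theory. \emph{J. Stat. Phys.} 132,
275--290.

\bibitem[Dieker and Warren(2008)]{DW08}
Dieker, A. B. and Warren, J. (2008). Determinantal transition kernels for some
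interacting particles on the line. \emph{Ann. Inst. H. Poincar\'e Probab.
Statist.} 44, 1162--1172.

\bibitem[Dieker and Warren(2009)]{DW09}
Dieker, A. B. and Warren, J. (2009). On the largest-eigenvalue process for
generalized Wishart random matrices. \emph{ALEA} 6, 369--376. arXiv:0812.1504.

\bibitem[Dykstra and Hewett(1978)]{DH}
Dykstra, R. L. and Hewett, J. E. (1978). Positive dependence of the roots of a
Wishart matrix. \emph{Ann. Statist.} 6, 235--238.

\bibitem[Dykstra et al.(1997)]{DKR}
Dykstra, R., Kochar, S. C. and Rojo, J. (1997). Stochastic comparisons of
parallel systems of heterogeneous exponential components.
\emph{J. Statist. Plann. Inference} 65, 203--211.

\bibitem[Efron(1965)]{Efron}
Efron, B. (1965). Increasing properties of P\'olya frequency functions.
\emph{Ann. Math. Statist.} 36, 272--279.

\bibitem[Goldstein and Reinert(1997)]{GR}
Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias
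transformation with application to simple random sampling.
\emph{Ann. Appl. Probab.} 7, 935--952.

\bibitem[Karlin and Rinott(1980)]{KR}
Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related
correlation inequalities. I. \emph{J. Multivariate Anal.} 10, 467--498.

\bibitem[Kochar and Torrado(2015)]{KT}
Kochar, S. C. and Torrado, N. (2015). On stochastic comparisons of largest order
statistics in the scale model. \emph{Comm. Statist. Theory Methods} 44.
arXiv:1506.03258.

\bibitem[Kochar and Xu(2007)]{KX}
Kochar, S. C. and Xu, M. (2007). Stochastic comparisons of parallel systems when
components have proportional hazard rates. \emph{Probab. Engrg. Inform. Sci.}
21, 597--609.

\bibitem[Korwar(2002)]{Korwar}
Korwar, R. M. (2002). On stochastic orders for sums of independent random
variables. \emph{J. Multivariate Anal.} 80, 344--357.

\bibitem[Lehtonen(1986)]{Lehtonen}
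Lehtonen, T. (1986). On the ordering of tandem queues with exponential servers.
\emph{J. Appl. Probab.} 23, 115--129.

\bibitem[Marshall et al.(2011)]{MOA}
Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). \emph{Inequalities: Theory
of Majorization and Its Applications}, 2nd ed. Springer, New York.

\bibitem[Muirhead(1982)]{Muirhead}
Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}.
Wiley, New York.

\bibitem[Perlman and Olkin(1980)]{PO}
Perlman, M. D. and Olkin, I. (1980). Unbiasedness of invariant tests for MANOVA
and other multivariate problems. \emph{Ann. Statist.} 8, 1326--1341.

\bibitem[preprint(2027)]{noncentral}
Preprint (2027). Stochastic monotonicity of noncentral Wishart eigenvalues.
arXiv:2612.44485.

\bibitem[Shaked and Shanthikumar(2007)]{SS}
Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer,
New York.

\bibitem[Tsoucas and Walrand(1987)]{TW}
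Tsoucas, P. and Walrand, J. (1987). On the interchangeability and stochastic
ordering of $\cdot/M/1$ queues in tandem. \emph{Adv. in Appl. Probab.} 19,
515--520.

\bibitem[Wang(2018)]{Wang}
Wang, J. (2018). Likelihood ratio ordering of parallel systems with
heterogeneous scaled components. \emph{Probab. Engrg. Inform. Sci.} 32,
460--468.

\bibitem[Yu(2009)]{Yu}
Yu, Y. (2009). Stochastic ordering of exponential family distributions and their
mixtures. \emph{J. Appl. Probab.} 46, 244--254.

\bibitem[Zhao(2011)]{Zhao}
Zhao, P. (2011). On parallel systems with heterogeneous gamma components.
\emph{Probab. Engrg. Inform. Sci.} 25, 369--391.

\bibitem[Zhao and Balakrishnan(2014)]{ZB}
Zhao, P. and Balakrishnan, N. (2014). A stochastic inequality for the largest
order statistics from heterogeneous gamma variables.
\emph{J. Multivariate Anal.} 129, 145--150.

\end{thebibliography}

\end{document}
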